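# How well can affine-equivariant $L_p$ location estimators be approximated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The affine-equivariant $L_p$ location estimator of $n$ points in $\mathbb R^d$ minimizes the sum of the $p$th powers of the volumes of $\binom nd$ simplices. It is the Oja median for $p=1$ and the sample mean for $p=2$. We ask how good a substitute the sample mean is for other values of $p$, and whether an efficient algorithm can do better. For any $p\ge1$ and any data not contained in a hyperplane, the mean minimizes the objective function within a factor $(d+1)^{|p-2|}$. In every direction, it lies within $(d+1)^{|1-2/p|}$ mean $L_p$ deviations of the estimator. Both exponents are sharp. Our main result is that, for each rational $p>4$, no randomized polynomial-time algorithm improves either exponent in the worst case, unless NP = RP. The restriction to $p>4$ is needed: for $1\le p\le4$, a recent counting algorithm of Chen and Liu leads to the factor $1+\varepsilon$ in polynomially many arithmetic operations. We also show that the Oja median can miss a slab containing all the data by order $d$ times the width of the slab, and by no more.

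*Key words and phrases.* Affine equivariance, hardness of approximation, mean–median inequality, Oja median, random orthogonal matrices, simplices.

## 1. Introduction

On the real line, the mean is never a very poor substitute for the other $L_p$ locations. It lies within one standard deviation of the median (Hotelling and Solomons (1932)), and its $L_p$ risk is at most $2^{|p-2|}$ times the minimal one (see Rolewicz (1990)). There is little need for a substitute there, since all these locations are easy to compute.

The multivariate situation is different. For $x_1,\dots,x_n\in\mathbb R^d$, $p\ge1$ and $\ell\in\{1,\dots,d\}$, Dürre and Paindaveine (2022) studied the minimizer $\hat\mu_n^{p,\ell}$ of

$$O_n^{p,\ell}(\mu)=\binom n\ell^{-1}\sum_{i_1<\dots<i_\ell}m_\ell^p\big(\mathrm{Simpl}(x_{i_1},\dots,x_{i_\ell},\mu)\big),\tag{1.1}$$

where $m_\ell$ is $\ell$-dimensional volume and Simpl denotes the convex hull. They recommend $\ell=d$, which gives affine equivariance and, for $p=1$, the median of Oja (1983). The objective function is convex, but it has $\binom nd$ terms. They also proved that, for $p=2$, the minimizer is simply the sample mean $\bar x$.

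This identity suggests the question considered here. *How much of it survives when $p\ne2$, and can an efficient algorithm get closer to $\hat\mu_n^{p,d}$ than the sample mean does?*

We show that the identity degrades polynomially in $d$, with exact exponents $|p-2|$ for the objective function and $|1-2/p|$ for the location. The answer to the second part depends on $p$. Up to $p=4$, the objective function can be minimized within a factor $1+\varepsilon$ in polynomially many operations. For rational $p>4$, and unless NP = RP, the sample mean already has the best worst-case exponents among all polynomial-time algorithms. The attainable factor thus jumps from $1+\varepsilon$ to about $d^2$ as $p$ crosses 4. Both regimes occur in the source paper, whose data analysis uses values of $p$ from 1 to 5.

The closest earlier work is the following.

- Chen et al. (2013) proved that the mean minimizes the Oja objective function within a factor $d+1$. This is the case $(p,\ell)=(1,d)$ of Theorem 2.1(i) below.
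- Algorithms for the Oja median are reviewed in Fischer et al. (2020). The incomplete estimators of Dürre and Paindaveine (2022) and the recursive ones of Godichon-Baggioni and Sallé (2026) have asymptotic guarantees for fixed $d$.
- At a given $\mu$, the sum in (1.1) is the normalizing constant of a fixed-size determinantal process raised to the power $p/2$. Such constants can be approximated for $p\le2$ (Anari et al. (2019)). The theorem of Chen and Liu (2026), on which our positive result rests, extends this to $p\le4$.
- Ohsaka (2022) proved that normalizing constants of exponentiated determinantal processes are hard to approximate within exponential factors when the exponent is at least $10^{10^{13}}$.

Hardness of the *value* of such a sum does not determine how well its *minimizer* can be approximated. Indeed, the sample mean is always within a polynomial factor, although it gives no estimate of the value. Our contribution is to identify the exact exponents for the minimizer.

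The paper is organized as follows. Section 2 compares the estimators with the sample mean. Section 3 treats general algorithms, and Section 4 gives final comments. The proofs are gathered in the Supplementary Material at the end.

We use the following notation. As in the source paper, $\hat\mu_n^{p,\ell}$ is the barycentre of the set of minimizers when there are several, and the data may contain ties. Data are *full-dimensional* if no hyperplane contains them. For such data, we put

$$s_p(u)=\Big(\frac1n\sum_{i=1}^n|u'(x_i-\bar x)|^p\Big)^{1/p},\qquad \|h\|_{(p)}=\sup_{u\ne0}\frac{|u'h|}{s_p(u)}.$$

This norm is affine-invariant, and it is the Mahalanobis norm for $p=2$. The canonical basis vectors are $e_1,e_2,\dots$, the vector of ones is $\mathbf 1$, and $a_+=\max(a,0)$.

## 2. Comparison with the sample mean

### 2.1. Upper bounds

The identity $\hat\mu_n^{2,\ell}=\bar x$ is one case of the following inequalities.

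**Theorem 2.1.** *Fix a real number $p\ge1$ and $x_1,\dots,x_n\in\mathbb R^d$.*

*(i) For any $\ell\in\{1,\dots,d\}$ with $\ell<n$ and any $\mu\in\mathbb R^d$,*
$$O_n^{p,\ell}(\bar x)\le(\ell+1)^{|p-2|}\,O_n^{p,\ell}(\mu).$$

*(ii) If the data are full-dimensional, then, for any $u\in\mathbb R^d$ and $c\in\mathbb R$,*
$$|u'\hat\mu_n^{p,d}-c|\le(d+1)^{|1-2/p|}\Big(\frac1n\sum_{i=1}^n|u'x_i-c|^p\Big)^{1/p}.$$
*In particular, $\|\hat\mu_n^{p,d}-\bar x\|_{(p)}\le(d+1)^{|1-2/p|}$.*

The bounds do not involve $n$. They therefore pass to the functional $\mu_P^{p,d}$, which minimizes the population version $O_P^{p,d}$ of (1.1). This gives a multivariate inequality of Hotelling–Solomons type.

**Corollary 2.1.** *Fix $p\ge1$. Let $X$ have a distribution $P$ with finite moments of order $p$ that is not concentrated on a hyperplane. Then, for any $u$ and $c$,*
$$|u'\mu_P^{p,d}-c|\le(d+1)^{|1-2/p|}\big(\mathrm E|u'X-c|^p\big)^{1/p}.$$

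### 2.2. Sharpness

Neither exponent can be lowered.

**Proposition 2.1.** *Fix $p\ge1$ and $d$ with $d^{|p-2|}\ge8$. There are full-dimensional data sets in $\mathbb R^d$ for which, respectively,*
$$O_n^{p,d}(\bar x)\ge2^{-p}d^{|p-2|}\,O_n^{p,d}(\hat\mu_n^{p,d})\qquad\text{and}\qquad\|\hat\mu_n^{p,d}-\bar x\|_{(p)}\ge\tfrac1{16}\,d^{|1-2/p|}.$$

If all observations lie in a slab $|u'x-c|\le h$, then Theorem 2.1(ii) places the estimator in that slab dilated by $(d+1)^{|1-2/p|}$. For $p<2$, even this consequence has the right order.

**Proposition 2.2.** *Fix $p\in[1,2)$ and $d$ with $d^{2/p-1}\ge36$. There are $2d$ full-dimensional points and $h>0$ such that*
$$|\mathbf 1'x_i-1|=h\ \text{ for all }i,\qquad|\mathbf 1'\hat\mu_n^{p,d}-1|\ge\tfrac1{36}\,d^{2/p-1}h.$$
*Moreover, for any $d\ge4$, the Oja median of the $2d$ points $(d\pm3)e_i$ is the origin.*

In the last example, the coordinates of every observation add up to $d-3$ or $d+3$, whereas those of the median add up to zero.

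## 3. Approximation in polynomial time

We now take $\ell=d$. The input is a full-dimensional data set with rational coordinates. Its size includes $n$, $d$ and the number of bits, and $p$ is fixed.

### 3.1. The case $p\le4$

In the next result, arithmetic operations, evaluations of powers and random draws have unit cost.

**Theorem 3.1.** *Fix $p\in[1,4]$. There is a randomized algorithm that, given the data and $\varepsilon\in(0,1)$, uses a number of operations polynomial in the input size and $1/\varepsilon$, and returns $\tilde\mu$ such that, with probability at least $3/4$,*
$$O_n^{p,d}(\tilde\mu)\le(1+\varepsilon)\,O_n^{p,d}(\hat\mu_n^{p,d}).$$
*For $p\in(1,4]$, one can also ensure that $\|\tilde\mu-\hat\mu_n^{p,d}\|_{(p)}\le\varepsilon$.*

The deep ingredient here is the counting algorithm of Chen and Liu (2026), which evaluates the objective function approximately. The inequalities behind Theorem 2.1 then make the minimization well conditioned.

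### 3.2. The case $p>4$

Our main result is stated in the usual bit model. Its hypothesis, NP ≠ RP, is the standard conjecture that NP-complete problems have no efficient randomized algorithms.

**Theorem 3.2.** *Fix a rational number $p>4$ and $\delta>0$, and assume that* NP ≠ RP. *No randomized polynomial-time algorithm returns, for every input of sufficiently large dimension $d$ and with probability at least $3/4$, a point $\tilde\mu$ such that*
$$O_n^{p,d}(\tilde\mu)\le d^{\,p-2-\delta}\,O_n^{p,d}(\hat\mu_n^{p,d}).\tag{3.1}$$
*The same holds with (3.1) replaced by*
$$\|\tilde\mu-\hat\mu_n^{p,d}\|_{(p)}\le d^{\,1-2/p-\delta}.\tag{3.2}$$

By Theorem 2.1, the sample mean attains both bounds with $\delta=0$, up to a constant factor. So, although the problem is convex, no efficient method can guarantee a better power of $d$ than averaging the data.

The role of the value 4 can be explained informally. A random $N\times N$ orthogonal matrix has $\binom Na^2$ minors of order $a$, of typical size about $\binom Na^{-1/2}$. Their $p$th powers add up to about $\binom Na^{2-p/2}$. For $p>4$, this is negligible unless $a=0$ or $a=N$. Two orthonormal bases in random relative position then behave like a switch: one basis or the other carries almost all of the sum of powers of determinants.

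We connect such switches so that they encode an exact cover problem. We then use one of them to move the minimizer across essentially the whole range allowed by Theorem 2.1.

## 4. Final comments

Lowering $\ell$ slightly does not remove the obstacle. Place the hard data sets in an $\ell$-dimensional subspace of $\mathbb R^{\ell+j}$, with $j$ fixed. Projecting $\mu$ orthogonally on that subspace increases no volume. Hence the factor $\ell^{p-2-\delta}$ is also out of reach for $\ell=d-j$, which matches Theorem 2.1(i).

Theorem 3.2 is a worst-case statement in growing dimension. It does not conflict with the fixed-dimension theory of incomplete estimators, and it does not concern samples from a regular model such as an elliptical one. The algorithm of Theorem 3.1 has a running time of high degree, and we do not propose it for practical use. We also leave open the exact order of the slab dilation for $p>2$.

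## Supplementary material: proofs

### S.1. Proofs for Section 2

Let $E$ be a Euclidean space. A *$k$-form* is an alternating map $\alpha:\{1,\dots,n\}^k\to E$. We write $\|\alpha\|_p$ for the $\ell_p$ norm of the numbers $\|\alpha(i_1,\dots,i_k)\|$, $i_1<\dots<i_k$. For $\xi\in\mathbb R^n$, an $\ell$-form $\alpha$ and an $(\ell+1)$-form $\omega$, let

$$(\xi\wedge\alpha)(i_0,\dots,i_\ell)=\sum_{j=0}^\ell(-1)^j\xi_{i_j}\,\alpha(i_0,\dots,\widehat{i_j},\dots,i_\ell),$$

$$(\iota_\xi\omega)(i_1,\dots,i_\ell)=\sum_{i=1}^n\xi_i\,\omega(i,i_1,\dots,i_\ell),$$

where the hat marks an omitted index. These two operations are adjoint to each other.

The argument below combines two familiar devices. One is interpolation, as in the univariate bound. The other is averaging over cones, as used for coboundary expansion (see Meshulam and Wallach (2009)).

**Lemma S.1.1.** *For $1\le p\le\infty$ and $1/p+1/p^*=1$,*
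$$\|\xi\wedge\alpha\|_p\le(\ell+1)^{(1-2/p)_+}\|\xi\|_p\|\alpha\|_p,\qquad\|\iota_\xi\omega\|_p\le(\ell+1)^{(2/p-1)_+}\|\xi\|_{p^*}\|\omega\|_p.$$

*Proof.* Complexify $\xi$ and $E$. For $p=1$ and $p=\infty$, the first bound is the triangle inequality. For $p=2$, take the inner product with $\alpha$ in the identity
$$\iota_{\bar\xi}(\xi\wedge\alpha)+\xi\wedge\iota_{\bar\xi}\alpha=\|\xi\|_2^2\,\alpha.$$
This gives $\|\xi\wedge\alpha\|_2^2+\|\iota_{\bar\xi}\alpha\|_2^2=\|\xi\|_2^2\|\alpha\|_2^2$. Bilinear complex interpolation (Bergh and Löfström (1976), Theorems 4.4.1 and 5.1.2) yields the first bound for all $p$. The second bound is the dual of the first one at $p^*$. □

*Proof of Theorem 2.1.* Take $E=\Lambda^\ell\mathbb R^d$ and
$$\alpha_\mu(i_1,\dots,i_\ell)=(x_{i_1}-\mu)\wedge\dots\wedge(x_{i_\ell}-\mu),\qquad\omega(i_0,\dots,i_\ell)=\alpha_{x_{i_0}}(i_1,\dots,i_\ell).$$
Then $\|\alpha_\mu\|_p^p=(\ell!)^p\binom n\ell O_n^{p,\ell}(\mu)$, and $\alpha_\mu$ is affine in $\mu$.

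Put $y_j=x_{i_j}-\mu$. Expanding $(y_1-y_0)\wedge\dots\wedge(y_\ell-y_0)$ shows that $\omega=\mathbf 1\wedge\alpha_\mu$ for every $\mu$. Since $\alpha_\mu$ is affine, we also have $\alpha_{\bar x}=\iota_{\mathbf 1/n}\omega$. Lemma S.1.1 therefore gives

$$\|\alpha_{\bar x}\|_p\le(\ell+1)^{(2/p-1)_+}n^{-1/p}\|\omega\|_p,\qquad\|\omega\|_p\le(\ell+1)^{(1-2/p)_+}n^{1/p}\|\alpha_\mu\|_p.\tag{S.1}$$

Together, these prove (i).

Now let $\ell=d$, $f(x)=u'x-c$ and $\xi_i=f(x_i)$. Any $d+1$ vectors of $\mathbb R^d$ satisfy
$$\sum_{j=0}^d(-1)^j\det(y_0,\dots,\widehat{y_j},\dots,y_d)\,y_j=0.$$
Since $\xi_{i_j}=f(\mu)+u'y_j$, it follows that

$$\xi\wedge\alpha_\mu=f(\mu)\,\omega.\tag{S.2}$$

For full-dimensional data, $\omega\neq0$. Lemma S.1.1 and the first inequality in (S.1) then give

$$|f(\mu)|\,\|\alpha_{\bar x}\|_p\le(d+1)^{|1-2/p|}\,n^{-1/p}\|\xi\|_p\,\|\alpha_\mu\|_p.\tag{S.3}$$

At a minimizer, $0<\|\alpha_\mu\|_p\le\|\alpha_{\bar x}\|_p$, which proves (ii). □

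Subtracting (S.2) at two points $\mu,\tilde\mu$, with $c=u'\bar x$, gives in the same way

$$\|\tilde\mu-\mu\|_{(p)}\le(d+1)^{|1-2/p|}\,\|\alpha_{\tilde\mu}-\alpha_\mu\|_p\big/\|\alpha_{\bar x}\|_p.\tag{S.4}$$

*Proof of Corollary 2.1.* Apply (S.3) to a random sample from $P$, at $\mu=\mu_P^{p,d}$. By the strong law for U-statistics and convexity, $O_n^{p,d}\to O_P^{p,d}$ locally uniformly, almost surely. Let $n\to\infty$ and use $O_P^{p,d}(\mathrm EX)\ge O_P^{p,d}(\mu_P^{p,d})>0$. □

The data sets in the next two proofs are invariant under permutations of the coordinates. Hence $\hat\mu_n^{p,d}=\hat t\,\mathbf 1/d$ for some $\hat t$, and it suffices to consider $\mu=t\mathbf 1/d$.

*Proof of Proposition 2.1.* Take $n_0$ copies of the origin and $n_1$ copies of each $e_i$, and let $\theta=dn_1/n_0$. Only tuples of distinct points contribute, so the objective function is proportional to
$$\theta|1-t|^p+d^{2-p}|t|^p.$$
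The mean corresponds to $\bar t=\theta/(1+\theta)$. For $\theta=1$, comparing $t=1/2$ with $t=0$ and $t=1$ gives the first claim.

For the second claim, choose a rational $\theta$ as follows.

- If $p>2$, take $\theta\in(d^{2-p},2d^{2-p}]$. Then $\hat t\ge1/2$ and $\bar t\le2d^{-|p-2|}$.
- If $p<2$, take $\theta\in[d^{2-p}/2,d^{2-p})$. Then $\hat t\le1/2$ and $1-\bar t\le2d^{-|p-2|}$.

In both cases, $|\hat t-\bar t|\ge1/4$ and $s_p^p(\mathbf 1)\le2\min(\bar t,1-\bar t)\le4d^{-|p-2|}$. The claim follows. □

*Proof of Proposition 2.2.* Take the points $(1\pm h)e_i$, with $0<h<1$, and let $D=(1-h)^p+(1+h)^p$. A tuple of $d$ points can contribute in only two ways. Either it uses each axis once, or it uses one axis twice and misses exactly one other. Summing over these two types shows that the objective function is proportional to

$$\Phi(t)=\mathrm E|1-tY|^p+A|t|^p,\qquad A=\frac{d(d-1)(2h)^p}{d^pD^2}.$$

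Here $Y$ is the average of $d$ independent variables, each equal to $1/(1\pm h)$ with probability $(1\pm h)^p/D$.

Let $h=18d^{1-2/p}$, which is at most $1/2$. Then $D\le2(3/2)^p$, so that
$$A\ge\tfrac18d^{2-p}(8h/9)^p=16^p/8\ge2^p.$$
From $A|\hat t|^p\le\Phi(0)=1$, we get $\hat t\le1/2$. This proves the first claim.

For $p=1$, we have $\mathrm EY=1$ and $A=(d-1)h/2$. If $h=3/d$ and $d\ge4$, then $A>1$. Thus $\Phi(t)\ge|1-t|+A|t|>\Phi(0)$ for $t\ne0$. Multiplying the data by $d$ gives the second claim. □

### S.2. Proof of Theorem 3.1

For a nonnegative function $w$ on the subsets of $\{1,\dots,n\}$, let $g_w(z)=\sum_Sw(S)\prod_{i\in S}z_i$. Let $\mathcal R_w$ be the ratio of the largest to the smallest positive value of $w$. We use two known results.

**(A)** (Chen and Liu (2026), Theorem 1.6.) Assume that $g_w$ and $g_{w'}$ are log-concave on the positive orthant. Suppose that we are given evaluation oracles for $w$ and $w'$, a set in each support, and upper bounds on $\mathcal R_w$ and $\mathcal R_{w'}$. Then $\sum_Sw(S)w'(S^c)$ can be estimated within a factor $1\pm\varepsilon$, with probability at least $3/4$. The number of operations and oracle calls is polynomial in $n$, $\log(\mathcal R_w\mathcal R_{w'})$ and $1/\varepsilon$.

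**(B)** (Anari et al. (2019); Brändén and Huh (2020).) If $g_w$ is homogeneous and real stable, and if $0<a\le1$, then $g_{w^a}$ is log-concave on the positive orthant.

*Step 1: evaluation.* Fix a rational $\mu$ and put $y_i=x_i-\mu$. Let $w(S)=\det^2(y_i:i\in S)$ for $|S|=d$, and $w(S)=0$ otherwise. The polynomial $g_w(z)=\det(\sum_iz_iy_iy_i')$ is homogeneous and real stable. So is the polynomial associated with $w^c(S)=w(S^c)$; see Borcea, Brändén and Liggett (2009).

Since $p/4\le1$, (B) allows us to apply (A) to $w^{p/4}$ and $(w^c)^{p/4}$. Sets in the supports are found by Gaussian elimination, and the logarithms of the two ratios are polynomial in the number of bits. The estimated sum is $\sum_Sw(S)^{p/2}=\|\alpha_\mu\|_p^p$.

*Step 2: conditioning.* Let $\Sigma$ be the sample covariance matrix, with divisor $n$, and factor it as $\Sigma=MM'$. Consider the convex function
$$F(y)=\|\alpha_{\bar x+My}\|_p\big/\|\alpha_{\bar x}\|_p.$$
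By Theorem 2.1(i), $F\ge1/(d+1)$. By Theorem 2.1(ii) and $s_p\le\sqrt n\,s_2$, it attains its minimum in the ball of radius $R=(d+1)\sqrt n$ about the origin.

For $\mu=\bar x+My$ and $\tilde\mu=\bar x+M\tilde y$, put $\xi_i=n^{-1}(x_i-\bar x)'\Sigma^{-1}(\tilde\mu-\mu)$. Then $\sum_i\xi_i=0$ and $\sum_i\xi_ix_i=\tilde\mu-\mu$, so that $\alpha_{\tilde\mu}-\alpha_\mu=\iota_\xi\omega$. Also, $\|\xi\|_{p^*}\le\|\xi\|_1\le\|\tilde y-y\|$. Lemma S.1.1 and (S.1) show that $F$ is Lipschitz with constant $\Lambda=n(d+1)$.

On the ball of radius $R+1$, we thus have $F\le F_0:=1+\Lambda(R+1)$. Round the argument, apply Step 1, take medians of repeated runs and truncate the result to $[0,F_0]$. This produces an estimate $\hat F(y)$ with $\mathrm E|\hat F(y)-F(y)|\le\zeta$, at a cost polynomial in the input size and $1/\zeta$.

*Step 3: minimization.* We use the smoothing method of Flaxman, Kalai and McMahan (2005). For $h\le1$, let $F_h(y)$ be the average of $F$ over the ball of radius $h$ about $y$. This function is convex and within $\Lambda h$ of $F$. Its gradient is $(d/h)\mathrm E[F(y+h\Theta)\Theta]$, with $\Theta$ uniform on the unit sphere.

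The estimate $(d/h)\hat F(y+h\Theta)\Theta$ of this gradient has norm at most $dF_0/h$ and bias at most $d\zeta/h$. Run $T$ steps of projected stochastic gradient descent on the ball of radius $R$. The averaged iterate $\bar y$ satisfies
$$\mathrm E F(\bar y)-\min F\le\frac{RdF_0}{h\sqrt T}+\frac{2Rd\zeta}{h}+2\Lambda h.$$
Polynomial choices of $1/h$, $1/\zeta$ and $T$ make the right-hand side at most $\varepsilon/(32(d+1))$. By Markov's inequality, $F(\bar y)\le(1+\varepsilon/8)\min F$ with probability at least $3/4$. Since $(1+\varepsilon/8)^4\le1+\varepsilon$, the first claim follows with $\tilde\mu=\bar x+M\bar y$.

For $p>1$, the modulus of convexity of $\ell_p$ has power type $\max(p,2)\le4$ (Hanner (1956)). Write $\hat\mu=\hat\mu_n^{p,d}$. The midpoint of $\alpha_{\tilde\mu}$ and $\alpha_{\hat\mu}$ has norm at least $\|\alpha_{\hat\mu}\|_p$. Hence $\|\alpha_{\tilde\mu}-\alpha_{\hat\mu}\|_p\le C_p\varepsilon^{1/4}\|\alpha_{\bar x}\|_p$. By (S.4), a polynomially smaller $\varepsilon$ gives the second claim. □

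### S.3. Proof of Theorem 3.2

We may assume that $\delta<1-2/p$. Put $\gamma=p/2-2>0$. Fix an integer $\beta\ge12$ such that $\beta(1/2-1/p)$ is an integer, $\beta\gamma\ge2$ and $\beta\delta\ge4p$. For a large integer $L$, let

$$K=2L^3,\qquad N=K^\beta,\qquad\eta=KN^{1/p-1/2}.$$

Then $\eta$ is rational, $1/\eta$ is polynomial in $L$, and $K\eta\le1/8$. Below, $c$ and $C$ are positive constants depending only on $p$, and limits are taken as $L\to\infty$.

#### The switch

Let $U$ be an $N\times N$ matrix with columns $u_1,\dots,u_N$. Put $B^1=\{e_1,\dots,e_N\}$ and $B^0=\{u_1,\dots,u_N\}$.

A set $B$ of $N$ of these $2N$ vectors has *state* 1 if it contains at most $N/2$ columns of $U$, and state 0 otherwise. If $B$ has state $\sigma$, a vector is *misplaced* when it belongs to the symmetric difference $B\triangle B^\sigma$.

For $J\subseteq\{1,\dots,K\}$, let $W_\sigma(J)$ be the sum of $|\det B|^p$ over all $B\ne B^\sigma$ of state $\sigma$ in which every $e_i$, $i\in J$, is misplaced.

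**Lemma S.3.1.** *In randomized time polynomial in $L$, one can produce a rational matrix $U$ such that, with probability tending to one, $|\det U|=1$ and, for $\sigma=0,1$,*
$$W_\sigma(\varnothing)\le1/K,\qquad W_\sigma(J)\le\eta^{p|J|}\quad\text{for all nonempty }J\subseteq\{1,\dots,K\}.$$

*Proof.* First let $U$ be Haar distributed on the orthogonal group. If $B$ has state $\sigma$ and $a=|B\setminus B^\sigma|$, then $a\le N/2$, and $|\det B|$ is the absolute value of an $a\times a$ minor of $U$. For $\sigma=0$, this uses the equality of complementary minors up to sign.

The QR decomposition of an $N\times a$ Gaussian matrix shows that
$$\mathrm E|\det B|^p=\prod_{i=1}^a\frac{\mathrm E\chi_i^p}{\mathrm E\chi_{N-a+i}^p},$$
where $\chi_i$ is a chi variable with $i$ degrees of freedom. Since $i^{p/2}\le\mathrm E\chi_i^p\le i^{p/2}(1+1/i)^C$, we obtain
$$\mathrm E|\det B|^p\le\binom Na^{-p/2}(a+1)^C.$$

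Let $j=|J|\ge1$. For a given $a$, the number of sets $B$ contributing to $W_\sigma(J)$ is at most
$$\binom Na\binom{N-j}{a-j}\le\binom Na^2(a/N)^j.$$
For $j\le a\le N/2$, we also have

$$\binom Na\ge(N/a)^j\binom{N-j}{a-j}\ge(N/a)^j\,2^{a-j}.\tag{S.5}$$

Therefore
$$\mathrm EW_\sigma(J)\le\sum_{a\ge j}(a/N)^{(1+\gamma)j}\,2^{-\gamma(a-j)}(a+1)^C\le(CK/N)^{(p/2-1)j}.$$
The last step uses $a^{(1+\gamma)j}2^{-\gamma a/2}\le(Cj)^{(1+\gamma)j}$, $j\le K$ and $1+\gamma=p/2-1$. Similarly, (S.5) with $j=1$ gives
$$\mathrm EW_\sigma(\varnothing)\le\sum_{1\le a\le N/2}\binom Na^{-\gamma}(a+1)^C\le CN^{-\gamma}\le CK^{-2}.$$

There are at most $K^j$ sets $J$ of size $j$, and $\eta^p=K^pN^{1-p/2}$. By Markov's inequality, the probability that one of the asserted bounds fails, even after halving its right-hand side, is at most
$$C/K+4\sum_{j\ge1}(CK^{-p/2})^j\to0.$$

Finally, generate $U$ to entrywise precision $2^{-N^2}$, by orthonormalizing a Gaussian matrix, and divide one column by the absolute value of the determinant. This takes polynomial time and changes each of the at most $4^N$ minors by at most $2^{-N^2+O(N\log N)}$. All the thresholds are at least $2^{-O(N\log N)}$, so the bounds persist. □

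#### Encoding an exact cover problem

Let $V=(v_i)$ be a finite family spanning an $r$-dimensional space that carries a nonzero linear form $\phi$. Define

$$Z_V=\sum_{|S|=r}|\det v_S|^p,\qquad\rho_V(z)=\sum_{|T|=r-1}|\det(z,v_T)|^p,\qquad\kappa_V=\min_{\phi(z)=1}\frac{\rho_V(z)}{Z_V}.$$

The number $\kappa_V$ does not depend on the normalization of the determinant. If $\phi(v_i)=1$ for all $i$, then $V$ is a full-dimensional data set in the affine space $\{\phi=1\}$. On that space, $\rho_V$ is proportional to the objective function (1.1) with $\ell=d=r-1$.

An instance of EXACT COVER consists of nonempty subsets $A_1,\dots,A_m$ of $\{1,\dots,q\}$. A solution is a subfamily that partitions $\{1,\dots,q\}$. Deciding whether a solution exists is NP-complete (Karp (1972)).

Take $L$ divisible by 3, with $m,q\le L/3$. Add $L/3$ new elements, each with two copies of its singleton. We may thus assume that $m,q\le L$, and that a solvable instance has at least $2^{L/3}$ solutions.

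**Lemma S.3.2.** *There is a number $\nu\ge1$, computable from $L$ and polynomially bounded in $L$, with the following property. From such an instance, one can construct in randomized polynomial time a rational data set $V$, with $N/2\le r\le(L+1)N$. With probability tending to one, $V$ has at most $C\nu$ points and*
$$\kappa_V\ge c/\nu\ \text{ if there is no solution},\qquad\kappa_V\le C\eta^{2p}/\nu\ \text{ if there is one}.$$

*Proof.* We work on the event of Lemma S.3.1.

*Step 1: the vectors.* Add the set $A_0=\{1,\dots,q\}$. In $(\mathbb R^N)^{m+1}$, let block $k\in\{0,\dots,m\}$ carry copies $e_i^k,u_i^k$ of the $2N$ vectors above.

For each $a\in A_k$ and $l\in\{1,\dots,L\}$, choose a different vector $t_{k,a,l}$ among $e_2^k,\dots,e_K^k$, and call it a *terminal*. There are at most $K$ terminals in all. The remaining vectors are *ordinary*. One of them, $v_*=e_1^0$, is the *probe*.

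Define the linearly independent vectors
$$g_{a,l}=\sum_{k:\,a\in A_k}t_{k,a,l},\qquad1\le a\le q,\quad1\le l\le L.$$
We work in the quotient by their span, which has dimension $r=(m+1)N-qL$. The determinant there of a set $S$ of $r$ ordinary vectors is $[S]=\det((g_{a,l})_{a,l},S)$.

A *selection* $\tau$ consists of one terminal from each sum $g_{a,l}$. By multilinearity,

$$[S]=\sum_\tau\pm\det(\tau\cup S).\tag{S.6}$$

Each determinant on the right is a product over the blocks. It vanishes unless every block contributes $N$ vectors.

*Step 2: the dominant terms.* No terminal is a column of $U$. Hence $S$ alone determines the states $\sigma=(\sigma_0,\dots,\sigma_m)$ of the blocks in all terms of (S.6).

Let $\tau^\sigma$ be the set of all terminals in blocks of state 1. Let $S^\sigma$ be the set of ordinary vectors in the reference bases $B^{\sigma_k}$ of the blocks. Call $\sigma$ a *cover* if the sets $A_k$ with $\sigma_k=1$ partition $\{1,\dots,q\}$. The covers are the solutions of the instance, which have $\sigma_0=0$, and the trivial cover $\sigma^\circ=(1,0,\dots,0)$.

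If $\sigma$ is a cover, then $\tau^\sigma$ is a selection. Otherwise, some element $a$ is not covered exactly once. Every selection then differs from $\tau^\sigma$ within each of the $L$ sums $g_{a,l}$, so that $|\tau\triangle\tau^\sigma|\ge L$.

Fix $\sigma$ and $\tau$, and apply Lemma S.3.1 block by block. A block with $j\ge1$ misplaced terminals contributes at most $\eta^{pj}$, and any other block at most $1+1/K$. Since $(1+1/K)^{m+1}\le2$,

$$\Big(\sum_{S\text{ of state }\sigma}|\det(\tau\cup S)|^p\Big)^{1/p}\le2\,\eta^{|\tau\triangle\tau^\sigma|}.\tag{S.7}$$

If the sum is restricted to sets in which the probe is misplaced, the bound gains a further factor $\eta$.

At most $K^j$ selections satisfy $|\tau\triangle\tau^\sigma|=j$, and $K\eta\le1/8$. Minkowski's inequality in (S.6) therefore gives the following facts.

- For any $\sigma$, the sum of $|[S]|^p$ over the sets of state $\sigma$ is at most $3^p$. The part of this sum in which the probe is misplaced is at most $(3\eta)^p$.
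- If $\sigma$ is a cover, then $|[S^\sigma]|\ge1-2\sum_{j\ge1}8^{-j}\ge1/2$, because the term $\tau=\tau^\sigma$ has absolute value one.
- All the states that are not covers contribute together at most $2^{L+1}(3\cdot8^{-L})^p\le\eta^p$.

Let $Z^+$ and $Z^-$ be the sums of $|[S]|^p$ over the sets that do and do not contain the probe, respectively. The probe is misplaced when it is absent and $\sigma_0=1$, or present and $\sigma_0=0$. Write $S^\circ=S^{\sigma^\circ}$. This set contains the probe, and it is a basis of the quotient.

If there is no solution, the only cover is $\sigma^\circ$, so that

$$Z^+\le C,\qquad Z^-\le C\eta^p.\tag{S.8}$$

If there are $H\ge2^{L/3}\ge\eta^{-p}$ solutions, then $Z^-\ge2^{-p}H$ and $Z^+\le3^p+H(3\eta)^p+\eta^p$. Hence

$$Z^+\le C\eta^pZ^-.\tag{S.9}$$

*Step 3: the linear form.* Let $\phi$ be the first coordinate of block 0. It vanishes on the vectors $g_{a,l}$, so it is defined on the quotient. It equals 1 at the probe and $U_{1j}$ at $u_j^0$, and it vanishes at all other ordinary vectors. Moreover, $\sum_j|U_{1j}|^p\le W_1(\{1\})\le\eta^p$.

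Take the ordinary vectors and replace $v_*$ by $\eta v_*$. The sum of the $p$th powers of the determinants of this family is $Z=Z^-+\eta^pZ^+$.

The family has at most $Q=2(L+1)N$ members. Let $\theta=\eta/(4Q)$, and add $2\theta v_*$ to every member with $|\phi|<\theta$. The resulting family $\tilde V=(\tilde v_i)$ satisfies
$$|\phi(\tilde v_i)|\ge\theta\ \text{ for all }i,\qquad\sum_i|\phi(\tilde v_i)|^p\le(3\eta)^p.$$

Determinants that involve the probe are unchanged. By multilinearity, the vector of all other determinants changes by at most $2\theta Q(Z^+)^{1/p}\le Z^{1/p}/2$ in $\ell_p$ norm. Consequently,
$$2^{-p}Z\le Z_{\tilde V}\le2^pZ,\qquad\rho_{\tilde V}(v_*)=Z^+.$$
In the solvable case, (S.9) gives $\kappa_{\tilde V}\le C\eta^p$.

For the other case, let $\phi(z)=1$ and write $z=z_*v_*+\sum_iz_i\tilde v_i$, where $i$ runs over the members of $S^\circ$ other than the probe. Consider the terms of $\rho_{\tilde V}(z)$ obtained by deleting one member of $S^\circ$. Since $|[S^\circ]|\ge1/2$, they show that $|z_*|$ and all the $\eta|z_i|$ are at most $2\rho_{\tilde V}(z)^{1/p}$. Thus
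$$1=\phi(z)\le|z_*|+2\theta Q\max_i|z_i|\le3\rho_{\tilde V}(z)^{1/p}.$$
If there is no solution, (S.8) therefore gives $\kappa_{\tilde V}\ge c\eta^{-p}$.

*Step 4: the data.* Let $\lambda=\lceil2Q\theta^{-p}\rceil$. Choose integers $n_i$ such that
$$1\le\frac{n_i}{\lambda|\phi(\tilde v_i)|^p}\le1+\frac1Q.$$
Let $V$ consist of $n_i$ copies of $\tilde v_i/\phi(\tilde v_i)$ for each $i$, written in the rational basis $S^\circ$. Since $r\le Q$, the ratios $Z_V/(\lambda^rZ_{\tilde V})$ and $\rho_V(z)/(\lambda^{r-1}\rho_{\tilde V}(z))$, $z\neq0$, lie between 1 and 3. Hence $\kappa_V$ is within a factor 3 of $\kappa_{\tilde V}/\lambda$. Finally, $\sum_in_i\le C\lambda\eta^p$. The lemma follows with $\nu=\lambda\eta^p$. □

#### Reading off the answer

Let $V_0$ and $V_1$ be data sets in spaces of dimensions $r_0$ and $r_1$, with forms $\phi_0$ and $\phi_1$. Their *join* is their union in the direct sum of the two spaces. It is a full-dimensional data set in $\{\phi_0+\phi_1=1\}$, which we identify with $\mathbb R^d$, $d=r_0+r_1-1$, by dropping a coordinate.

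A tuple of $d$ observations can contribute only if it has $(r_0-1,r_1)$ or $(r_0,r_1-1)$ members in the two parts. The objective function at $(z_0,z_1)$ is therefore proportional to
$$\frac{\rho_{V_0}(z_0)}{Z_{V_0}}+\frac{\rho_{V_1}(z_1)}{Z_{V_1}}.$$
Put $t=\phi_1(z_1)$. By homogeneity, the minimum of this expression for a given $t$ is

$$\kappa_{V_0}|1-t|^p+\kappa_{V_1}|t|^p.\tag{S.10}$$

In the joins below, $d\to\infty$ and $d\le K^{\beta+1}$.

*Suppose that an algorithm achieves (3.1).* Encode two instances, with the same $L$, as $V_0$ and $V_1$, and run the algorithm on their join. Assume that the instance encoded by $V_1$ is solvable and that the other is not.

By (S.10) and Lemma S.3.2, the minimum of the objective function is at most $C\eta^{2p}/\nu$. Every point with $t\le1/2$ has value at least $2^{-p}c/\nu$. Since
$$d^{\,p-2-\delta}\eta^{2p}\le K^{3p-\beta\delta}\to0,$$
the output has $t>1/2$ with probability at least $2/3$, for large $L$. The reverse case is symmetric. Given two instances of which exactly one is solvable, we can thus identify the solvable one with probability at least $2/3$.

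*Suppose that an algorithm achieves (3.2).* Encode one instance as $V_1$. Let $V_0$ be a single point repeated $n_0=\lceil\nu\eta^{-2p}/K\rceil$ times, so that $r_0=1$ and $\kappa_{V_0}=1/n_0$. By (S.10), the estimator computed from the join has
$$\hat t=\big\{1+(n_0\kappa_{V_1})^{1/(p-1)}\big\}^{-1}.$$
If the instance is solvable, then $n_0\kappa_{V_1}\le C/K$ and $\hat t\to1$. If it is not, then $n_0\kappa_{V_1}\ge c\eta^{-2p}/K$ and $\hat t\to0$.

The affine coordinate $t$ equals 1 on a fraction at most $CK\eta^{2p}$ of the observations, and 0 on the others. Its mean $L_p$ deviation is therefore at most $CK^{1/p}\eta^2$. By (3.2), the $t$-coordinate of the output differs from $\hat t$ by at most
$$C\,d^{\,1-2/p-\delta}K^{1/p}\eta^2\le CK^{3-\beta\delta}\to0.$$
Comparing this coordinate with $1/2$ decides the instance with probability at least $2/3$. In particular, we can again identify the solvable member of a pair.

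*Conclusion.* In both cases, majority voting makes the error probability exponentially small. We finish with the self-reduction of Selman (1979).

Given an instance, form two smaller ones. In the first, $A_1$ is discarded. In the second, $A_1$ is used, so that its elements and all the sets meeting it are removed. If the original instance is solvable, then so is at least one of these two, and the procedure above selects a solvable one with high probability.

After at most $m$ rounds we have a candidate solution, and we accept only if it is an exact cover. This places EXACT COVER in RP, contradicting NP ≠ RP. □
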